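# Nonlinear Systems on Which High-Order Iterative Procedures Keep Their Scalar Order

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask for which systems $F(x)=b$ every Newton-type procedure has, for all right-hand sides, the order that it has for a single equation. The procedures are formed by sums, products and inverses from values of $F$, Jacobians and integral divided differences. The map $F$ is real analytic, with invertible Jacobian, on a convex domain in $\mathbb R^n$. Suppose that no linear changes of coordinates make $F$ block triangular and that $\det F'$ is not constant. We prove that there are then exactly three cases, up to affine equivalence: one real equation, one complex equation, and inversion in a simple Jordan algebra. Two procedures of scalar order five decide the question. On every other system satisfying these hypotheses, there are procedures of arbitrarily high scalar order whose order is four at almost every point. For gradients of analytic functions with positive definite Hessian, the two extra hypotheses are not needed: the functions that occur are the sums of one-variable functions and log-determinant barriers of symmetric cones. We also show that three published procedures of stated orders eight, eight and seven, with the parameters used by Behl, Argyros and Mallawi, have order six on a quadratic system in two unknowns.

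**Keywords:** system of nonlinear equations; order of convergence; Jordan algebra; symmetric cone

**MSC:** 65H10; 17A05; 17C50

## 1. Introduction

Many iterative procedures for

$$F(x)=b,\qquad F:\Omega\subset\mathbb R^n\to\mathbb R^n, \tag{1}$$

are scalar formulas in which derivatives have been replaced by Jacobians. Behl, Argyros and Mallawi [1] studied three of them, taken from [2] (see also [3]), in order to enlarge the class of problems to which high-order procedures apply. Absorb $b$ into $F$ and put

$$h=F'(x)^{-1}F(x),\qquad y=x-h,\qquad S=F'(y)^{-1}F'(x)-I.$$

One step $x\mapsto x_+$ of these procedures reads

$$z=y-(I+\tfrac14S^2)F'(y)^{-1}F(y),\qquad x_+=z-(I+\tfrac12S^2)F'(y)^{-1}F(z), \tag{2}$$

$$z=y-(I+\tfrac12S)^2F'(x)^{-1}F(y),\qquad x_+=z-(I+S+\tfrac12S^2)F'(x)^{-1}F(z), \tag{3}$$

and, with $\gamma=1/\beta$ and the weight chosen in [1],

$$\begin{aligned}
z&=y-\gamma F'(x)^{-1}F(y),\qquad w=y-F'(x)^{-1}\big[(2-\beta)F(y)+\beta F(z)\big],\\
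x_+&=w-\big(I+D+\tfrac{6-\gamma}{4}D^2\big)F'(x)^{-1}F(w),\qquad D=I-F'(x)^{-1}[y,z;F].
\end{aligned} \tag{4}$$

Here $[y,z;F]=\int_0^1F'(z+\mu(y-z))\,d\mu$. The stated orders are eight, eight and seven. The computations in [1] confirm them on a scalar equation and on two diagonal systems. On the one coupled system for which orders are reported, however, Table 3 of [1] gives values between $5.87$ and $6.00$. This raises three questions.

1. What is the true order of (2)–(4)?
2. On which systems can the scalar order of every procedure be trusted?
3. Can these systems be recognized by trying finitely many procedures?

For the last question, put

$$E=I-F'(x)^{-1}F'(y),\qquad K=I-F'(x)^{-1}[x,y;F],\qquad W=I+E+\tfrac54E^2,$$

and consider

$$x_+=y-WKh, \tag{5}$$

$$x_+=y-KWh. \tag{6}$$

Since $Kh=F'(x)^{-1}F(y)$, procedure (5) is the two-step scheme of Sharma and Arora [4]. For $n=1$, (5) and (6) are the same fifth-order formula.

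Our main result, Theorem 2, answers questions 2 and 3 for analytic maps with invertible Jacobian in three classes: irreducible maps with nonconstant Jacobian determinant, maps satisfying a nondegeneracy condition at one point, and gradients with positive definite Jacobian. If (5) and (6) have order five on an open set of solutions, then every procedure keeps its scalar order. This happens exactly when the system decouples into real equations, complex equations and Jordan inversions, such as matrix inversion. Theorem 3 and Example 1 answer question 1.

Recent work bounds the order attainable from a given number of evaluations, for one equation [5] and for systems [6]. It does not identify the systems on which a scalar order survives. For Runge–Kutta methods, the difference between scalar and vector order is classical and is described by trees with the same factors; see Butcher and Podhaisky [7]. Lemma 1 adapts this idea.

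Jordan algebras have been characterized through their inversion by Springer [8], and fields of algebras obeying differential equations were studied by Sokolov and Svinolupov [9]. The barriers that we find are the self-scaled barriers classified in [10]. Closest to our work is that of Hildebrand [11], who associates an algebra with the third derivative of a potential and classifies the potentials whose third derivative is parallel. The identity $T(e,e,e)=\frac32e^3$, reached at the end of the proof of Theorem 1, is his equation when $F$ is a gradient. Our task is to derive the decoupling and this identity from orders of convergence alone, without a metric.

## 2. Local Convergence

Throughout, $\Omega\subset\mathbb R^n$ is nonempty, open and convex, $F$ is real analytic, and $F'(x)$ is invertible for every $x\in\Omega$.

A *procedure* is a finite list of operations, independent of $F$ and $n$, that forms vectors and matrices from the current iterate $x$. It starts with the vector $0$ and the matrix $I$. A *node* is $x$ plus a vector already formed. The operations are:

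- real linear combinations, products of matrices, and products of a matrix and a vector;
- $F'(x)^{-1}F(y)$ and $F'(x)^{-1}[y,z;F]$ for nodes $y,z$, where $[y,y;F]=F'(y)$;
- inversion of a matrix that is nonzero when $x$ is a solution.

At a solution, all vectors vanish and all matrices are fixed multiples of $I$, so these operations are defined nearby. The output $x_+$ is a node. Formulas (2)–(6) are procedures.

A procedure has *order at least $p$ at $x_*\in\Omega$* if, applied to $F-F(x_*)$ at $x=x_*+e$, it gives $x_+-x_*=O_p$. Here $O_p$ means $O(\|e\|^p)$. It has *scalar order at least $p$* if this always holds for $n=1$. We say that $F$ *keeps scalar orders* if, for every $p$, every procedure of scalar order at least $p$ has order at least $p$ at every point of $\Omega$.

The maps $F$ and $x\mapsto M_1F(M_2x+q_2)+q_1$, with $M_1,M_2$ invertible, are *affinely equivalent*. Procedures commute with affine equivalence and act separately on the factors of a direct product.

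A Jordan algebra is a commutative algebra satisfying $u^2(uv)=u(u^2v)$. If it has a unit, inverses are defined by $uu^{-1}=1$ and $u^2u^{-1}=u$. We call a map *elementary* if it is

- (I) a function of one real variable;
- (II) a holomorphic function of one complex variable; or
- (III) the inversion $u\mapsto u^{-1}$ of a simple real unital Jordan algebra of dimension at least three.

Type (III) includes the inversion of square, symmetric or Hermitian matrices, and $x\mapsto x/\|x\|^2$ up to a reflection.

At each $x\in\Omega$, put $\Gamma_k=F'(x)^{-1}F^{(k)}(x)$ and $T=\Gamma_3$. The product

$$uv=\Gamma_2(u,v)$$

makes $\mathbb R^n$ a commutative algebra $A_x$, usually not associative. Write $L_uv=uv$ and $e^{k+1}=e\,e^k$, and define

$$\theta(u)=\operatorname{tr}L_u,\qquad \tau(u,v)=\theta(uv),$$

$$P(e)=e^2e^2-e^4,\qquad Q(e)=T(e,e,e^2)-e\,T(e,e,e).$$

The symbol $\partial_w$ differentiates with respect to the base point $x$, with vector arguments held fixed. Thus $\partial_wF'=F'L_w$, $\theta(w)=\partial_w\log|\det F'|$, and

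$$\partial_w\Gamma_k(v_1,\dots,v_k)=\Gamma_{k+1}(w,v_1,\dots,v_k)-w\,\Gamma_k(v_1,\dots,v_k). \tag{7}$$

We call $F$ *irreducible* if there is no subspace $0\ne N\ne\mathbb R^n$ for which $F'(x)N$ is independent of $x$. This says that no affinely equivalent system is block triangular. The classification holds under any one of the following conditions.

**(B₁)** $F$ is irreducible and $\det F'$ is not constant.

**(B₂)** The form $\tau$ is nondegenerate at some point of $\Omega$.

**(B₃)** $F=\nabla f$, where $f''$ is positive definite on $\Omega$.

We first compute the obstruction to order five.

**Lemma 1.**

(i) *A procedure of scalar order at least four has order at least four on every system.*

(ii) *With $P,Q$ evaluated at $x_*$, the errors of (5) and (6) are, respectively,*

$$\tfrac18P(e)+O_5\qquad\text{and}\qquad \tfrac18P(e)-\tfrac1{12}Q(e)+O_5. \tag{8}$$

(iii) *For every $p\ge5$, there are two procedures of scalar order at least $p$ whose errors also have the expansions (8).*

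**Proof.** Normalize $F'(x_*)=I$. Call an expression *nested* if it is built from copies of $e$ by applying $\Gamma_2,\Gamma_3,\dots$ at $x_*$. By induction on the operations, the Taylor series of every vector in a procedure is a series of nested expressions, with coefficients independent of $F$ and $n$. The same holds for a matrix applied to a vector $v$, with one copy of $e$ replaced by $v$. For $n=1$, a nested expression of degree $k$ becomes a monomial

$$\Gamma_{j_1+1}\cdots\Gamma_{j_r+1}\,e^k,\qquad j_1+\dots+j_r=k-1. \tag{9}$$

The nested expressions of degree at most three are $e$, $e^2$, $e^3$ and $T(e,e,e)$. Their monomials are distinct, which proves (i).

For (ii), evaluate the $\Gamma_k$ at $x$ and put $t=T(h,h,h)$ and $g=\Gamma_4(h,h,h,h)$. Solving $F(x-e)=0$ for $e$ gives

$$e=h+\tfrac12h^2+\tfrac12h^3-\tfrac16t+\tfrac12h^4+\tfrac18h^2h^2-\tfrac16ht-\tfrac14T(h,h,h^2)+\tfrac1{24}g+O_5.$$

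Moreover,

$$E=L_h-\tfrac12T(h,h,\cdot)+O_3,\qquad K=\tfrac12L_h-\tfrac16T(h,h,\cdot)+\tfrac1{24}\Gamma_4(h,h,h,\cdot)+O_4.$$

Up to $O_5$, both $E^2Kh$ and $KE^2h$ equal $\frac12h^4$, and

$$\begin{aligned}
Kh&=\tfrac12h^2-\tfrac16t+\tfrac1{24}g,\\
EKh&=\tfrac12h^3-\tfrac16ht-\tfrac14T(h,h,h^2),\\
KEh&=\tfrac12h^3-\tfrac14ht-\tfrac16T(h,h,h^2).
\end{aligned}$$

Substitution in $e-h-WKh$ and $e-h-KWh$ gives (8), since replacing $h$ by $e$ and $x$ by $x_*$ changes quartic terms by $O_5$.

For (iii), a procedure may form

$$\Delta_j=\sum_{i=0}^j(-1)^{j-i}\binom ji F'(x)^{-1}F'(x+ih)=\Gamma_{j+1}(e,\dots,e,\cdot)+O_{j+1}.$$

The vector $\Delta_{j_1}\cdots\Delta_{j_r}h$ is $O_k$ on every system and has leading term (9) when $n=1$. Subtracting combinations of such vectors from (5) and (6) removes the scalar error terms of degrees $5,\dots,p-1$ in turn and does not change (8). □

**Lemma 2.** *Every direct product of elementary maps keeps scalar orders.*

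**Proof.** It suffices to treat one factor, and type (I) is immediate. Take a procedure of scalar order at least $p$. For $k<p$, the coefficient of $e^k$ in its scalar error is a polynomial in $\Gamma_2,\Gamma_3,\dots$ that vanishes for all real values. It therefore vanishes for complex values, which settles type (II).

For type (III), fix an invertible $x_*$. There is a Jordan product with unit $x_*$, called an isotope, whose inversion differs from the given one by a constant invertible linear map [15, Chapter I]. With powers taken in this isotope,

$$F'(x_*)^{-1}\big(F(x_*+e)-F(x_*)\big)=e-e^2+e^3-\cdots.$$

The subalgebra generated by $e$ is associative. By polarization, $\Gamma_j(v_1,\dots,v_j)=(-1)^{j-1}j!\,v_1\cdots v_j$ on it. Hence every nested expression equals its monomial (9) with these numerical values of $\Gamma_j$, and the error terms of degree less than $p$ vanish. □

For the converse, we use the following classical facts. Let $A$ be a finite-dimensional commutative complex algebra in which $P=0$.

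**(A₁)** (Albert; see [12] and [16, Chapter V].) Every element generates an associative subalgebra. For an idempotent $c$, one has $A=A_1\oplus A_{1/2}\oplus A_0$, where $A_\lambda=A_\lambda(c)=\ker(L_c-\lambda)$. The spaces $A_1$ and $A_0$ are subalgebras, and

$$A_1A_0=0,\qquad A_{1/2}A_{1/2}\subset A_1+A_0,\qquad A_\lambda A_{1/2}\subset A_{1/2}+A_{1-\lambda}\quad(\lambda=0,1).$$

**(A₂)** (Albert and Kokoris [13,14].) There is a largest ideal $N$ consisting of nilpotent elements. The quotient $J=A/N$ is zero or a direct sum of simple unital Jordan algebras.

**(A₃)** ([15,17].) If $J\neq0$, a nonempty Zariski open subset of $J$ consists of *regular* elements. These are sums $\sum\lambda_i\bar c_i$ with distinct nonzero $\lambda_i$ and orthogonal idempotents $\bar c_i$ of sum $1$, such that $J=\bigoplus_i\mathbb C\bar c_i\oplus\bigoplus_{i<j}J_{ij}$. Here $J_{ij}=J_{1/2}(\bar c_i)\cap J_{1/2}(\bar c_j)$.

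For $e\in A$, let $\chi(s)=s^{d_0}\prod_{i\ge1}(s-\lambda_i)^{d_i}$ be the monic polynomial of least degree with $\chi(0)=0$ and $\chi(e)=0$. The $\lambda_i$ are distinct and nonzero. In the subalgebra generated by $e$, the Chinese remainder theorem gives

$$e=z_0+\sum_i(\lambda_ic_i+z_i). \tag{10}$$

Here the $c_i$ are nonzero orthogonal idempotents, $z_0$ is nilpotent with $c_iz_0=0$, and $z_i\in A_1(c_i)$ satisfies $z_i^{d_i}=0\ne z_i^{d_i-1}$, where $z_i^0=c_i$. If the image $\bar e\in J$ is regular, then $z_0$ and all $z_i$ lie in $N$, and the images of the $c_i$ are the idempotents in (A₃).

The next lemma is in the spirit of Gerstenhaber's work on nilpotent multiplications [18]. We include a proof.

**Lemma 3.** *In such an algebra, $\theta$ vanishes on nilpotent elements, and $N=\ker\tau$.*

**Proof.** Let $z^m=0$ and $\varphi_t(e)=\sum_{k\ge1}t^{k-1}e^k$. For small $t$, we have $\varphi_{-t}\circ\varphi_t=\mathrm{id}$ near $z$. For $k\ge2m$, the derivative of $e\mapsto e^k=e^me^{k-m}$ vanishes wherever $e^m=0$. This applies at $z$ and at $\varphi_t(z)$. Thus $\varphi_t'(z)$ and $\varphi_{-t}'(\varphi_t(z))$ are mutually inverse matrices, both polynomial in $t$. It follows that $\det\varphi_t'(z)=1$. Since $\varphi_t'(z)=I+2tL_z+\cdots$, we obtain $\theta(z)=0$.

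Consequently, $N\subset\ker\tau$ and $\theta$ descends to $J$. If $J=0$, we are done. Otherwise, observe that $\theta$ vanishes on each $A_{1/2}(c)$: by (A₁), multiplication by an element of this space has zero diagonal blocks. Hence $\theta(J_{ij})=0$ when $\bar e$ is regular. The operator $L_{\bar e^2}-L_{\bar e}^2$ maps $J$ into $\bigoplus J_{ij}$. By density, $\theta(e^2w)=\theta(e(ew))$ for all $e,w$.

After polarization, each of $\theta((uv)w)$, $\theta((vw)u)$ and $\theta((wu)v)$ is the mean of the other two. They are therefore equal, and $\ker\tau$ is an ideal. It contains no nonzero idempotent, because $\tau(c,c)=\dim A_1+\frac12\dim A_{1/2}>0$. By (10), all its elements are nilpotent. □

We apply these facts to the complexification of $A_x$, extending all multilinear maps and directional derivatives complex linearly. The condition $Q=0$ then determines much of the third derivative.

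**Lemma 4.** *Suppose that $P=Q=0$ on $\Omega$. Let $c$ be an idempotent of the complexification of $A_x$, and put $a=T(c,c,c)$. Let $u,v\in A_1$, $z\in A_0$, $w\in A_{1/2}$ and $e=u+z$. With subscripts denoting the components in (A₁), the following hold:*

(i) *$a\in A_1$ and $a(uv)=(au)v$;*

(ii) *$T(e,e,e)=au^3+T(z,z,z)$, and $T(z,z,z)\in A_0$;*

(iii) *$(aw)_{1/2}=\frac34w$;*

(iv) *$(\partial_e e^k)_1=(k-1)(a-c)u^{k+1}$ for $k\ge1$.*

**Proof.** For $x'$ near $x$, compute $r=c^2-c$ and

$$c(x')=\tfrac12+(c-\tfrac12)(1+4r)^{-1/2}$$

in the complexification of $A_{x'}$, with a unit adjoined. The binomial series converges because $r$ is small, and the multiples of the adjoined unit cancel. Since $(c-\frac12)^2=r+\frac14$, this defines an analytic field of idempotents with $c(x)=c$.

Write $L=L_c$, and let $c_\xi$ be the derivative of this field in an arbitrary direction $\xi$. By (7),

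$$T(\xi,c,c)-L\xi=(1-2L)c_\xi. \tag{11}$$

Extend $v$ by applying the projector $2L_{c(x')}^2-L_{c(x')}$, and differentiate $c(x')v(x')=v(x')$. By (A₁), the $A_1$ component of the result is $T(\xi,c,v)_1=(\xi-c_\xi)_1v$. Comparing with the case $v=c$ gives

$$T(\xi,c,v)_1=T(\xi,c,c)_1\,v. \tag{12}$$

The terms of degrees zero to three in $Q(c+\xi)=0$ give $La=a$ and

$$(2-3L)T(c,c,\xi)+2T(c,c,L\xi)=a\xi, \tag{13}$$

$$(1-3L)T(c,\xi,\xi)+4T(c,\xi,L\xi)=3\xi\,T(c,c,\xi)-T(c,c,\xi^2), \tag{14}$$

$$2T(\xi,\xi,L\xi)-L\,T(\xi,\xi,\xi)=3\xi\,T(c,\xi,\xi)-2T(c,\xi,\xi^2). \tag{15}$$

We use repeatedly that the eigenvalues of $L$ lie in $\{0,\frac12,1\}$. Equation (13) gives

$$T(c,c,u)=au,\qquad T(c,c,z)=0,\qquad \tfrac32T(c,c,w)_{1/2}=(aw)_{1/2}.$$

Equation (11) gives $T(c,c,w)_{1/2}=w/2$, which proves (iii).

Put $\xi=u+z$ in (14) and separate the degrees in $u$ and $z$:

$$(5-3L)T(c,u,u)=3u(au)-au^2,\qquad (1-L)T(c,u,z)=0,\qquad (1-3L)T(c,z,z)=0.$$

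Thus $T(c,z,z)=0$, while $T(c,u,v)$ and $T(c,u,z)$ lie in $A_1$. By (12), $T(c,u,z)=0$ and $T(c,u,v)=(au)v$. In particular, $(au)v$ is symmetric in $u,v$. The first displayed equation now says $(au)u=au^2$, and polarization proves (i).

With these values, (15) becomes

$$(2-L)T(u,u,u)+(4-3L)T(u,u,z)+(2-3L)T(u,z,z)-L\,T(z,z,z)=au^3.$$

Separating degrees proves (ii). Finally, (7) gives

$$\partial_ee^{k+1}=T(e,e,e^k)-e^{k+2}+e\,\partial_ee^k.$$

Polarizing (ii) gives $T(e,e,e^k)\in au^{k+2}+A_0$. By induction, $\partial_ee^k$ lies in $A_1\oplus A_0$ and satisfies (iv). □

The main step is to show that the nilpotent ideal does not move with the base point.

**Lemma 5.** *Suppose that $P=Q=0$ on $\Omega$. There is a ball $U\subset\Omega$ on which $\tau_x$ has maximal rank and the subspace $N_x=\ker\tau_x$ is independent of $x$.*

**Proof.** Consider the real pairs $(x,e)$ for which $\tau_x$ has maximal rank. On a nonempty open subset, the degree of $\chi$ is maximal, so its coefficients are analytic. On a smaller open subset, the number of distinct roots is also maximal. We can therefore choose a product of balls $U\times V$ on which the $d_i$ are constant and the $\lambda_i$ and $c_i$ in (10) are analytic. The half-integers $m_i=\theta(c_i)$ are constant there, and Lemma 3 gives

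$$\theta_x(e)=\sum_im_i\lambda_i(x,e). \tag{16}$$

If the sum is empty, then $N_x=\mathbb R^n$ on $U$. Otherwise, fix $x\in U$ and a ball $V'\subset V$ on which $\bar e$ is regular. By Lemma 4(i) and (A₃),

$$T(c_i,c_i,c_i)=\alpha_ic_i+b_i,\qquad \alpha_i\in\mathbb C,\quad b_i\in N\cap A_1(c_i).$$

*Step 1: $\alpha_i$ is constant for $e\in V'$.* The dimension of $A_{1/2}(c_i)$ is constant on $V'$. The derivatives of $c_i$ with respect to $e$ lie in this space. If it is zero, then $c_i$ and $\alpha_i$ are constant.

If it is nonzero, apply Lemma 3 to $A$ and to $A_1(c_i)$. The operator $L_{b_i}$ has trace zero on both, and it vanishes on $A_0(c_i)$. Its diagonal block on $A_{1/2}(c_i)$ therefore has trace zero. Taking traces in Lemma 4(iii) gives $\alpha_i=3/2$.

*Step 2: $T(A,A,N)\subset N$.* Apply Lemma 4(ii) successively to the idempotents in (10). The remaining term $T(z_0,z_0,z_0)$ lies in $A_0(\sum c_i)$, which is contained in $N$ because $\sum\bar c_i=1$. Hence

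$$T(e,e,e)\equiv\sum_i\alpha_i\lambda_i^3c_i\pmod N.$$

Adding a small $\nu\in N_x$ to $e$ changes neither $\lambda_i$ nor $\bar c_i$, and by Step 1 it does not change $\alpha_i$. Thus $T(e,e,\nu)\in N$ for $e\in V'$. This polynomial condition extends to all $e$, and we polarize it.

*Step 3: $(\partial_w\theta)(\nu)=0$ for all $w$ and all $\nu\in N_x$.* Fix $e\in V'$ and an index $i$, which we omit. Put $a=\alpha c+b$ and $u=\lambda c+z$, and write $\chi(s)=(s-\lambda)^d\psi(s)$. Apply $\partial_e$ to the identity $\chi(e)=0$, denoting derivatives of coefficients by a dot. By Lemma 4(iv), the $A_1(c)$ component is

$$\dot\chi(u)+(a-c)\big(u^2\chi'(u)-u\chi(u)\big)=0,$$

where polynomials in $u$ are evaluated with unit $c$. Since $z^d=0$, this reduces to

$$d\,\psi(\lambda)\big(\lambda^2(a-c)-\dot\lambda c\big)z^{d-1}=0.$$

By Lemma 4(i), $L_b^k=L_{b^k}$ on $A_1(c)$, so $L_b$ is nilpotent there. As $z^{d-1}\ne0$, it follows that $\dot\lambda=(\alpha-1)\lambda^2$. Equation (16) now yields

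$$(\partial_e\theta)(e)=\sum_im_i(\alpha_i-1)\lambda_i^2.$$

Again, the right side is unchanged by adding a small element of $N_x$ to $e$. The bilinear form $(\partial_w\theta)(v)$ is symmetric, being the Hessian of $\log|\det F'|$. It therefore vanishes when one argument is in $N_x$.

*Step 4.* For $\nu\in N_x$, Steps 2 and 3 and (7) give

$$(\partial_w\tau)(\nu,v)=(\partial_w\theta)(\nu v)+\theta\big(T(w,\nu,v)-w(\nu v)\big)=0.$$

This holds at every $x\in U$. If $\nu(x)$ is a local smooth section of $\ker\tau$, differentiating $\tau(\nu(x),v)=0$ shows that $\partial_w\nu\in N_x$. Thus the map $x\mapsto N_x$ into the Grassmannian has zero derivative. □

**Theorem 1.** *Suppose that (5) and (6) have order at least five at every point of a nonempty open subset of $\Omega$. Then $F$ is affinely equivalent to a map*

$$(u_1,\dots,u_r,v)\longmapsto\big(G_1(u_1),\dots,G_r(u_r),H(u_1,\dots,u_r,v)\big), \tag{17}$$

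*where the $G_j$ are elementary and $\det(\partial H/\partial v)$ is independent of $v$. The dimension of $v$ is $n-\max_x\operatorname{rank}\tau_x$. Either part of (17) may be absent.*

**Proof.** By Lemma 1 and analyticity, $P=Q=0$ on $\Omega$. Take $U$ and $N$ from Lemma 5. Normalize so that $0\in U$, $F(0)=0$ and $F'(0)=I$.

Let $\pi$ be the projection onto $\mathbb R^n/N$. Since $N$ is an ideal, $Y=\pi F'|_N$ satisfies $\partial_wY=YL_w|_N$ on $U$, with $Y(0)=0$. Thus $Y=0$ on $U$, and hence on $\Omega$. By convexity, $\pi F=G\circ\pi$ for an analytic map $G$, so $F(u,v)=(G(u),H(u,v))$. Since $\theta(N)=0$, the determinant of $F'$ is independent of $v$, and so is that of $\partial H/\partial v$.

The maps $\Gamma_k$ of $G$ are the quotients of those of $F$. Therefore $P=Q=0$ for $G$, and its algebras over $\pi(U)$ are direct sums of simple unital Jordan algebras. We now work with $G$. Lemma 4, with $c=1$, gives $T(e,e,e)=ae^3$, where $L_a$ commutes with all multiplications. The unit, and hence $a$, depends analytically on the base point. Polarization and (7) give

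$$\partial_wL_v=\tfrac13L_a\big(L_wL_v+L_vL_w+L_{vw}\big)-L_wL_v. \tag{18}$$

Let $C$ be a constant matrix commuting with every $L_v$ at the origin. By (18), the family of commutators $v\mapsto[C,L_v]$ satisfies a homogeneous linear differential equation along each ray. It therefore vanishes on $\pi(U)$. From $\partial_wG'=G'L_w$ and analyticity, $C$ commutes with $G'$ everywhere.

Take for $C$ the projections onto the simple ideals $J_1,\dots,J_r$ of the algebra at the origin. We obtain $G=(G_1(u_1),\dots,G_r(u_r))$. If $\dim J_j=1$, the factor has type (I). If $\dim J_j=2$, then $J_j\cong\mathbb C$. Taking for $C$ multiplication by $i$ on $J_j$ shows that the factor has type (II).

Suppose that $\dim J_j\ge3$, and consider $G_j$ alone. Its algebras near the origin are simple, since otherwise a sequence of nonzero proper ideals would have a limit that is a nonzero proper ideal of $J_j$. The complexification of each has at most two simple summands, so it is not a sum of copies of $\mathbb C$. By (A₃), it has an idempotent $c$ and a nonzero $w\in A_{1/2}(c)$.

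Now $T(c,c,c)=ac$, and $(ac)w=\frac12aw$ lies in $A_{1/2}(c)$. Lemma 4(iii) gives $aw=\frac32w$. The real kernel of $L_a-\frac32I$ is thus a nonzero ideal, and simplicity gives $T(e,e,e)=\frac32e^3$ near the origin.

By Lemma 4(iv), $\partial_ee^k=\frac{k-1}2e^{k+1}$. Induction in (7) gives $\Gamma_k(e,\dots,e)=2^{1-k}k!\,e^k$. Hence, in $J_j$,

$$G_j(u)=\sum_{k\ge1}2^{1-k}u^k=2(1-u/2)^{-1}-2. \tag{19}$$

The two identities defining the inverse continue analytically, so (19) holds on the whole domain of $G_j$. This factor has type (III). □

We arrive at the classification.

**Theorem 2.** *Assume one of (B₁), (B₂), (B₃). The following are equivalent:*

(a) *$F$ keeps scalar orders.*

(b) *Procedures (5) and (6) have order at least five at every point of some nonempty open subset of $\Omega$.*

(c) *$F$ is affinely equivalent to a direct product of elementary maps.*

*Under (B₁), there is only one factor in (c). Under (B₃), condition (c) holds exactly when, after an affine change of variables and up to an affine function,*

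$$f=\sum_if_i(t_i)-\sum_j\kappa_j\log\det X_j,\qquad\kappa_j>0. \tag{20}$$

*Here the $t_i$ are real variables, and each $X_j$ lies in the symmetric cone of a simple Euclidean Jordan algebra.*

*If these conditions fail, then for every $p\ge5$ there is a procedure of scalar order at least $p$ whose order is exactly four on an open subset of $\Omega$ of full measure.*

**Proof.** Lemma 2 gives (c)⇒(a). Since $P=Q=0$ for $n=1$, Lemma 1 gives (a)⇒(b). Assume (b), and use the notation of the preceding proof.

Under (B₂), we have $N=0$, so (c) follows from Theorem 1. Under (B₁), irreducibility gives $N=0$ or $N=\mathbb R^n$. The second case would make $\det F'$ constant. Thus $N=0$, and irreducibility also gives $r=1$.

Under (B₃), the inner product $\langle u,v\rangle=f''(x)(u,v)$ satisfies $\langle uv,w\rangle=f'''(x)(u,v,w)$. Every $L_u$ is therefore self-adjoint. For $x\in U$ and $\nu\in N$, we have $L_\nu^k\nu=0$ for large $k$, so $\nu^2=0$. Polarization gives $NN=0$, and then

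$$\langle\nu w,\nu w\rangle=\langle w,\nu(\nu w)\rangle=0.$$

Hence $f'''(N,\cdot,\cdot)=0$ on $U$, and so on $\Omega$. Choose coordinates with $f''(0)=I$. Up to an affine function, $f=f_0(u)+\frac12\|v\|^2$, where $u\in N^\perp$ and $v\in N$. Thus $H(u,v)=v$ and $G=\nabla f_0$, which proves (c).

To obtain (20), let $1_j$ be the unit of $J_j$. For $u\in J_j$ and $w$ in another simple ideal,

$$\langle u,w\rangle=\langle1_ju,w\rangle=\langle u,1_jw\rangle=0.$$

The splitting of $G$ is therefore orthogonal, and $f_0$ splits into a sum. No $J_j$ is $\mathbb C$, since a self-adjoint operator cannot have square $-I$.

Each $J_j$ of dimension at least three is a simple Euclidean Jordan algebra. Its inner product is $\kappa\operatorname{tr}(uv)$ for some $\kappa>0$, where $\operatorname{tr}$ is now the Jordan trace. The gradient of $\log\det X$ for the form $\operatorname{tr}(uv)$ is $X^{-1}$, and the symmetric cone is the component of $1$ among the invertible elements [17, Chapter III]. Integrating (19) gives the summand $-4\kappa\log\det(1-u/2)$, up to an affine function. This proves (20). Conversely, the gradient of (20) has the form (c).

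Finally, if (b) fails, one of the two quartics in (8) is not identically zero as a function of $(x_*,e)$. The points $x_*$ at which it vanishes for all $e$ form a proper analytic subset of $\Omega$. The last assertion follows from Lemma 1(iii). □

It remains to compute the errors of (2)–(4). None of the conditions (B) is needed here.

**Theorem 3.** *Put $R_e=L_{e^2}-L_e^2$, with products taken at $x_*$. Procedures (2) and (3) satisfy*

$$x_+-x_*=\tfrac1{16}R_eP(e)+O_7, \tag{21}$$

*and procedure (4) satisfies*

$$x_+-x_*=\tfrac{2-\gamma}{32}R_e\big[(1-\gamma)e^2e^2+4e^4\big]+O_7. \tag{22}$$

*If $A_{x_*}$ is associative, their orders at $x_*$ are at least eight, eight and seven.*

**Proof.** Normalize $x_*=0$, $F(0)=0$ and $F'(0)=I$. Then

$$y=\tfrac12e^2+O_3,\qquad g:=F'(y)^{-1}F(y)=y-\tfrac12y^2+O_6,$$

and each of $S,E,D$ equals $L_e+O_2$. Since $F'(x)^{-1}=(I+S)^{-1}F'(y)^{-1}$, procedure (3) is (2) with $S^2$ replaced by $S^2(I+S)^{-1}$. In both cases,

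$$z=\tfrac12y^2-\tfrac14L_e^2y+O_5=\tfrac18P(e)+O_5,$$

$$x_+=\big[I-(I+\tfrac12L_e^2)(I-L_y)+O_3\big]z+O_8=\big(\tfrac12R_e+O_3\big)z+O_8.$$

For (4), expanding $F(z)$ about $y$ gives

$$w=y-g+E^2g-\tfrac\gamma2y^2+O_5=\tfrac18\big[(1-\gamma)e^2e^2+4e^4\big]+O_5.$$

Also, $F'(x)^{-1}=(I-D)[y,z;F]^{-1}$ and $[y,z;F]=I+\frac{2-\gamma}4L_{e^2}+O_3$. Therefore

$$x_+=\big(\tfrac{2-\gamma}4R_e+O_3\big)w+O_8.$$

These formulas prove (21) and (22). Associativity gives $P=0$ and $R_e=0$, which proves the last assertion. □

## 3. Numerical Examples

The calculations below are exact. The only floating-point values are quoted from [1].

**Example 1.** Let

$$F(x_1,x_2)=\big(x_1+\tfrac12x_2^2,\;x_2+\tfrac12x_1^2\big),\qquad x_*=0,\qquad e=(s,t).$$

Then $e^2=(t^2,s^2)$, $L_e^2=st\,I$ and $R_ew=(sw_2-tw_1)(s,-t)$. Theorem 3 gives

$$x_+=\kappa\,st(s^3-t^3)\,(s,-t)+O_7,$$

where $\kappa=-1/8$ for (2) and (3), and $\kappa=(2-\gamma)(3+\gamma)/32$ for (4).

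Suppose that $\kappa\ne0$. On the cones $3/2\le|s/t|\le5/2$, the norm of $x_+$ is comparable to $\|e\|^6$, and one step changes $|s/t|$ by $O(\|e\|)$. These changes are summable. A sufficiently small starting point with $|s/t|$ near $2$ therefore generates a sequence that stays in these cones and converges with Q-order exactly six.

**Table 1.** The constant $\kappa$ of Example 1, and the computational orders reported in Tables 1, 4 and 3 of [1].

| Procedure | $\kappa$ | Scalar equation | Diagonal system | Coupled system |
|---|---|---|---|---|
| (2) | $-1/8$ | 7.9936 | 8.0001 | 5.9774 |
| (3) | $-1/8$ | 7.9989 | 8.0000 | 5.9920 |
| (4), $\beta=1$ | $1/8$ | 6.9996 | 7.0000 | 5.8733 |
| (4), $\beta=1/5$ | $-3/4$ | 7.9997 | 8.0000 | 5.9998 |

**Example 2.** Procedure (6) cannot be omitted from Theorem 2. Let $F(x)=\|x\|^2x$, with $n\ge2$, on a convex domain containing the basis vector $\varepsilon_1$ and avoiding the origin. Condition (B₃) holds.

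The iterates stay in a plane through $0$, $x_*$ and the starting point. By Euler's identity, the algebra of the restricted system has the unit $x_*/2$. A two-dimensional unital algebra is associative. Thus (2)–(5) have orders at least eight, eight, seven and five at every point. However, at $x_*=\varepsilon_1$,

$$\varepsilon_2^2=\tfrac23\varepsilon_1,\qquad T(\varepsilon_2,\varepsilon_2,\varepsilon_2)=6\varepsilon_2,\qquad T(\varepsilon_2,\varepsilon_2,\varepsilon_1)=\tfrac23\varepsilon_1.$$

Hence $Q(\varepsilon_2)=-\frac{32}9\varepsilon_1$, and (6) has order four.

**Example 3.** The determinant hypothesis in (B₁) is needed for (b)⇒(c). In $\mathbb R^3$, put

$$p(s)=(1,s,s^2),\qquad q(s)=(s^2,-2s,1),$$

so that $q(s)\cdot p(t)=(s-t)^2$. Near the origin, define $s(x)$ by $q(s)\cdot x=s$. Then $\partial_ws=\rho\,q\cdot w$, where $\rho=(1-q'\cdot x)^{-1}$.

Let $M'=Mpq^{\mathsf T}$ and $M(0)=I$. The expression $\partial_wM(s(x))v$ is symmetric in $v,w$, so $M(s(x))$ is the Jacobian of an analytic map $F$. Its product is

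$$vw=\rho\,(q\cdot v)(q\cdot w)\,p.$$

Since $q\cdot p=0$, all triple products vanish, so $P=0$. Also $\theta=0$, so $\det F'=1$. By (7), $T$ takes values in the span of $p$ and $p'$, both orthogonal to $q$. Thus $e\,T(e,e,e)=0$. Moreover, $\partial_ps=\partial_p\rho=0$, so $T(e,e,e^2)=0$. Hence (b) holds.

If $F'(x)N$ is independent of $x$, then $N$ is invariant under all $p(s)q(s)^{\mathsf T}$ with $s$ small. A nonzero such $N$ contains $p(s)$ for infinitely many $s$, and so equals $\mathbb R^3$. Thus $F$ is irreducible. It is not equivalent to an inversion, whose Jacobian determinant is homogeneous of degree $-2n$.

**Remark 1.** By Lemma 2, experiments on diagonal systems, complex polynomials or matrix inversion cannot reveal a loss of scalar order, however many unknowns they involve.

## 4. Conclusions

Under any of (B₁)–(B₃), an analytic system with invertible Jacobian keeps all scalar orders exactly when it decouples into real equations, complex equations and Jordan inversions. Two fifth-order procedures detect this property. When it fails, arbitrarily high scalar order can fall to four. The error formulas (21) and (22) also account for the orders near six recorded in [1].

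Outside these three classes, Theorem 1 gives a necessary triangular form but does not classify its last block. In particular, we do not know whether an irreducible system with $n\ge2$ and constant Jacobian determinant can keep all scalar orders. Procedures that use inner products, componentwise operations or memory are not covered.
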